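# CONTINUOUS TIME PROGRAMMING FOR RIVERS WITH VARIABLE HEADS AND TIME LAGS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Farr and Hanson [3] extended the water storage model of Koopmans [7] to a confluent system of rivers in which water takes time to travel between dams. In their model the energy obtained from a unit of water depends, through the head, on the content of the reservoir. This makes the program nonconvex, and they take the conversion factors to be constant before applying their theory.

Here the variable heads are retained. Assuming concave head curves and no limits on turbines or spillways, we determine exactly which rivers always admit efficiency prices. For rational capacities and lags and polynomial head and cost curves, we also determine which rivers are computationally intractable.

A *river* is a finite set of dams, each discharging into at most one other dam $\sigma(i)$, without cycles. Water released at $i$ reaches $\sigma(i)$ after a lag $\alpha_i\ge0$, and $\alpha_i=0$ if there is no successor. The *route* of $i$ is $i,\sigma(i),\sigma^2(i),\dots$. A *headwater* is a dam into which no dam discharges.

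Dam $i$ has capacity $\Theta_i>0$ and conversion factor $\lambda_i:[0,\Theta_i]\to(0,\infty)$. This function is Lipschitz, concave, and either constant or strictly increasing. In the latter case the dam has *variable head*, and $V$ is the set of such dams. We extend $\lambda_i$ by a constant beyond $\Theta_i$ and put $\Lambda_i(w)=\int_0^w\lambda_i$.

The *data* are a horizon $T$, initial contents $\Omega_i\in[0,\Theta_i]$, and bounded measurable inflows $\xi_i\ge0$ and load $g\ge0$. The thermal cost $\Psi$ is convex and continuously differentiable, with $\Psi(0)=0$ and $\Psi'(0)>0$. The problem is

**Primal Problem I.** Minimize

$$\int_0^T\Psi\big((g-Q)^+\big)\,dt,\qquad Q=\sum_i r_i\lambda_i(W_i),\tag{1}$$

over bounded measurable release rates $r_i$, subject to

$$W_i(t)=\Omega_i+\int_0^t\Big[\xi_i(s)+\sum_{\sigma(j)=i}r_j(s-\alpha_j)-r_i(s)\Big]ds,\tag{2}$$

$$0\le W_i\le\Theta_i,\qquad r_i\ge0,\qquad r_i(t)=0\ \ (t<0).\tag{3}$$

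A feasible $r$ is a *schedule*. Water not needed for the load is spilled, so this is the model of [3], on an arbitrary river, with unrestricted spillways and turbine capacities of at least $\sup g/\lambda_i(0)$. The *production set* consists of all $P$ such that $0\le P\le Q$ for some schedule. With $\Psi^*(p)=\sup_{s\ge0}(ps-\Psi(s))$, the dual is

**Dual Problem I.** Maximize, over bounded measurable prices $p\ge0$,

$$\int_0^T\big(pg-\Psi^*(p)\big)dt-\sup_r\int_0^TpQ\,dt.\tag{4}$$

The classification is governed by the following condition on the river.

> **(C)** Every dam with variable head is a headwater, and all lags on its route are zero.

Under (C) we shall show that Problem I is equivalent to the following convex program.

**Primal Problem II.** Minimize (1) with $Q$ replaced by

$$\tilde Q=\sum_{k\in V}P_k+\sum_{i\notin V}\lambda_ir_i,\tag{5}$$

subject to (2), (3) and, for $k\in V$, with $E_k$ Lipschitz and $P_k\ge0$,

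$$E_k'\le\xi_k\lambda_k(W_k)-P_k,\qquad\Lambda_k(W_k)\le E_k\le\Lambda_k(\Theta_k),\qquad E_k(0)=\Lambda_k(\Omega_k).\tag{6}$$

Theorem 1 establishes this equivalence. Theorem 2 shows that every river violating (C) has a duality gap for some data. Theorem 3 shows that a fixed river is NP-hard, with a constant gap, if it violates (C) and has a positive lag anywhere. All other rivers have polynomial approximation schemes.

Stored potential energy is an old choice of state variable [1], [8], and $E_k$ is borrowed from that tradition. On a river, substituting energy for volume does not by itself give convexity, because the balances downstream are linear in volume. Problem II keeps both variables and relaxes the equation between them.

Horsley and Wrobel [6] treat the pricing theory of one plant with constant head. For variable heads, Feltenmark and Lindberg [4] study extreme points and bounds in a bilinear model, Flamm et al. [5] give an approximate dynamic programming method, and Paredes and Martins [9] examine the inexactness of a semidefinite relaxation. The NP-hardness of hydro unit commitment in [10] comes from on/off decisions for a growing number of units. In Theorem 3 there are no discrete decisions and the river is fixed; two dams suffice.

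## 2. RESULTS

**Theorem 1:** *If (C) holds, then for all data Problems I and II have the same production set, and hence the same value.*

We first record an estimate that is needed throughout.

**Lemma 1:** *Suppose that during some interval dam $i$ receives a volume $x$, and its content passes from $w$ to $w'$. Then it generates energy at most $\Lambda_i(w+x)-\Lambda_i(w')$. Equality holds if, until all of $x$ has arrived, the dam releases water only when full.*

**Proof:** If $q$ is the arrival rate, then $r_i\lambda_i(W_i)=q\lambda_i(W_i)-\frac d{dt}\Lambda_i(W_i)$. Moreover $W_i$ is at most $w$ plus the volume received so far. Q.E.D.

**Proof of Theorem 1:** A schedule gives a solution of (6) with $E_k=\Lambda_k(W_k)$ and $P_k=r_k\lambda_k(W_k)$. Conversely, take a feasible solution of Problem II. We restore these two equations at one dam of $V$ at a time, without decreasing $\tilde Q$.

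Number the route of that dam $0,1,\dots,m$, and omit the subscript $0$ from $\xi,\lambda,\Lambda,E,P$. By (C), dams $1,\dots,m$ have constant factors $a_1,\dots,a_m$, and the route has no lags. Put

$$\Phi_t(d)=\Lambda(W_0(t)+d_0)+\sum_{j\ge1}a_jd_j.$$

We shall hold back a volume $d_j(t)$ above dam $j$, where the $d_j$ are Lipschitz, vanish at $0$, and satisfy

$$0\le d_m\le\dots\le d_0,\qquad d_{j-1}-d_j\le W_j,\qquad\Phi_t(d)=E(t),\tag{7}$$

$$d_j'\le r_j.\tag{8}$$

Given such functions, let $\hat r_j=r_j-d_j'\ge0$. The new contents are $\hat W_0=W_0+d_0$ and $\hat W_j=W_j-d_{j-1}+d_j\in[0,W_j]$. Also $\hat W_0\le\Theta_0$, because $\Lambda(\hat W_0)\le E\le\Lambda(\Theta_0)$. Differentiating the equation in (7) and using (6) gives

$$\hat r_0\lambda(\hat W_0)+\sum_{j\ge1}a_j\hat r_j\ \ge\ P+\sum_{j\ge1}a_jr_j+\xi\big(\lambda(\hat W_0)-\lambda(W_0)\big).$$

The last term is nonnegative, and no dam off the route is affected. Thus it remains only to construct $d$.

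We do so first on a grid of mesh $h$, starting from $d=0$. Suppose (7) holds at $t$. Let $t'=t+h$, $R_j=\int_t^{t'}r_j$ and $X=\int_t^{t'}\xi$. Define

$$\tilde d_0=d_0+R_0,\qquad\tilde d_j=\max\{d_j,\ \tilde d_{j-1}-W_j(t')\}.$$

Since $W_j(t')\ge W_j(t)+R_{j-1}-R_j$, induction on $j$ gives $d_j\le\tilde d_j\le d_j+R_j$. The inequalities in (7) hold for $\tilde d$ at $t'$. Since $W_0(s)\le W_0(t)+d_0+\int_t^s\xi$,

$$\Phi_{t'}(\tilde d)\ge\Lambda(W_0(t)+d_0+X)+\sum_{j\ge1}a_jd_j\ge E(t)+\int_t^{t'}\xi\lambda(W_0)\ge E(t').$$

On the other hand $\Phi_{t'}(0)\le E(t')$. Hence there is $s\ge0$ such that $d_j(t')=\min\{\tilde d_j,s\}$ satisfies $\Phi_{t'}(d(t'))=E(t')$. This truncation preserves the inequalities in (7).

Each $d_j$ has increased by at most $R_j=O(h)$. If some $d_j$ has decreased, then $d_0$ has decreased by at least as much. The equation in (7) at $t$ and $t'$ bounds the decrease of $d_0$ by $O(h)$, because $\lambda\ge\lambda(0)>0$ and $E,W_0$ are Lipschitz. The linear interpolants are therefore uniformly Lipschitz. A uniform limit of a subsequence as $h\to0$ satisfies (7) and (8). Q.E.D.

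**Theorem 2:** *For a given river and thermal cost the following are equivalent.*

(i) *Condition (C) holds.*

(ii) *The production set is convex for all data.*

(iii) *Primal and Dual Problems I have the same value for all data.*

*When these hold, Dual Problem I has an optimal solution $p$. A schedule is then optimal if and only if it maximizes $\int pQ$ and, almost everywhere, $p$ is a subgradient of $s\mapsto\Psi(s^+)$ at $g-Q$.*

The next lemma describes the effect of keeping water above a dam with variable head.

**Lemma 2:** *Let $k\in V$, $\sigma(i)=k$, $a'\ge0$ and $S=\min(\Theta_i,\Theta_k)$. For $0\le u\le S$ put*

$$\begin{aligned}A(u)&=\Lambda_i(u)+\Lambda_k(\Theta_k)-\Lambda_k(\Theta_k-u)+a'u,\\ B(u)&=\Lambda_i(u)+\lambda_k(\Theta_k)u+a'u.\end{aligned}\tag{9}$$

*Then $B-A$, and hence $B$, is a strictly increasing, strictly convex function of $A$, vanishing at $0$.*

**Proof:** We have

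$$\frac{d(B-A)}{dA}=\frac{\lambda_k(\Theta_k)-\lambda_k(\Theta_k-u)}{\lambda_i(u)+\lambda_k(\Theta_k-u)+a'}.$$

The numerator is convex, zero at $0$ and positive elsewhere, so its ratio to $u$ is positive and nondecreasing. The denominator is concave and positive, so its ratio to $u$ is strictly decreasing. Q.E.D.

**Proof of Theorem 2:** Theorem 1 shows that (i) implies (ii).

Assume (ii), and continue $\Psi$ linearly beyond $\sup g$. The cost is then a continuous convex functional of $P\in L^1$. Fenchel's duality theorem [11] says that its infimum over a nonempty convex set equals the maximum of the conjugate problem, which here is (4) for the modified $\Psi$. Restoring $\Psi$ can only decrease $\Psi^*$, so weak duality gives (iii) with attainment. The optimality conditions are the cases of equality in weak duality.

Now suppose (C) fails. We find two intervals $I_1,I_2$ and two schedules such that no schedule comes arbitrarily close to supplying, in both intervals, the mean of their energies. Take $g$ to be the mean of their outputs on $I_1\cup I_2$, and zero elsewhere. Then (4) is never positive, whereas the value of Problem I is positive, so (iii) fails.

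Let $k$ be a dam violating (C) with no other such dam below it. All dams below $k$ then have constant head. Initial contents and inflows not mentioned are zero, and $X_1,X_2$ denote the energies generated in $I_1,I_2$.

*First suppose that some dam $i$ discharges into $k$.* Let $a'$ be the sum of the factors below $k$. Take $\Omega_i=S$, $\Omega_k=\Theta_k-S$, $I_1=[0,\ell]$ and $I_2=[2\ell,3\ell]$, where $\ell$ exceeds the sum of all lags and $T=3\ell$. Dam $k$ receives an inflow of volume $\Theta_k$ between the intervals.

Put $u=W_i(\ell)$, $c_2=\Lambda_k(\Theta_k)+a'\Theta_k$ and $c_1=c_2+\Lambda_i(S)$. Dam $k$ receives at most $S-u$ during $I_1$ and at most $u$ during $I_2$. Each lower dam passes at most $\Theta_k-u$ during $I_1$ and at most $2\Theta_k$ altogether. By Lemma 1,

$$X_1\le c_1-A(u),\qquad X_1+X_2\le c_1+c_2+(B-A)(u).$$

For $u=0$ and for $u=S$, both bounds are attained as follows. In each interval let $i$ make its release first, then empty $k$, and pass everything downstream. The mean of these two outcomes would require $A(u)\le A(S)/2$ and $(B-A)(u)\ge(B-A)(S)/2$. By Lemma 2 this fails by a positive margin.

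*Otherwise the route of $k$ has a positive lag.* Let $\tau$ be the first one. Let $a$ and $\mu$ be the sums of the factors of the dams below $k$ reached after total lag $0$ and $\tau$ respectively, and put $G(w)=\Lambda_k(w)+aw$. Let $3h$ be less than every positive lag. Take $\Omega_k=\Theta_k$, $I_1=[h,2h]$, $I_2=[\tau,\tau+h]$ and $T=\tau+h$. During $[2h,3h]$, let inflows suffice to fill $k$ and all dams reached from it without lag.

If a volume $x$ has entered the first lagged reach by time $h$, then

$$X_1\le G(\Theta_k-x),\qquad X_2\le c+\mu x,$$

where $c$ is the energy obtained by emptying those dams from full. Both bounds are attained for $x=0$ and for $x=\Theta_k$. The mean would require $x\ge\Theta_k/2$ and $G(\Theta_k-x)\ge G(\Theta_k)/2$. This fails by a positive margin, since $G$ is strictly convex. Q.E.D.

We turn to computation. An *instance of size $N$* has step functions $\xi_i$ and $g$. Their values and breakpoints, as well as $T$ and the $\Omega_i$, are multiples of $1/N$ not exceeding $N$. The integer $N$ is given in unary.

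**Theorem 3:** *Fix a thermal cost and a river with rational capacities and lags.*

(a) *Suppose that (C) holds or that all lags are zero, and that $\Psi$ and the $\lambda_i$ are polynomials with rational coefficients. Then the value of Problem I can be computed to within $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.*

(b) *Suppose that (C) fails and some lag is positive. Then there is $c>0$ for which it is NP-hard to distinguish between the following two kinds of instance: those in which some schedule has $Q\ge g$; and those in which every schedule costs at least $c$ and none has $Q\ge(1-c)g$.*

**Proof of Theorem 3(a):** Choose a mesh $h$ such that $1/h$ is an integer and $h$ divides $1/N$, the capacities and the lags. Constants in $O(\cdot)$ are polynomial in $N$.

*Suppose (C) holds.* Choose piecewise linear functions $\lambda_k^+\ge\lambda_k$, $\Lambda_k^-\le\Lambda_k$ and $\Psi^-\le\Psi$, with the same monotonicity and convexity or concavity, and with errors at most $h^2$. Restrict the rates in Problem II to be constant in each period, and use $\Psi^-$ in the objective. Omitting the subscript $k$, replace the inequalities in (6) by

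$$E_{n+1}\le E_n+h\xi_n\lambda^+(W_n+h\xi_n)-hP_n,\qquad\Lambda^-(W_n)\le E_n\le\Lambda(\Theta).$$

This is a linear program. Averaging a schedule over the periods and applying Jensen's inequality shows that its value is at most that of Problem I.

Conversely, take a solution of the linear program, replace $E_n$ by $\max(E_n,\Lambda(W_n))$, and interpolate linearly. Then $\Lambda(W)\le E\le\Lambda(\Theta)$ and $E'\le\xi\lambda(W)-P+\delta$, where $\delta\ge0$ and $\int\delta=O(h)$. The last estimate holds because $W_n+h\xi_n-W(t)$ is bounded by the inflow and release of the period, whose totals are $O(1)$. Put

$$\tilde E=E-\int_0^t\delta,\qquad Y(t)=\max_{s\le t}\big(\Lambda(W(s))-\tilde E(s)\big)^+\le\int_0^t\delta.$$

Then $\tilde E+Y$ and $(P-Y')^+$ satisfy (6). Indeed, almost everywhere on $\{Y'>0\}$ we have $(\tilde E+Y)'=\Lambda(W)'\le\xi\lambda(W)$. Only $O(h)$ energy has been lost. By Theorem 1 the two values differ by $O(h)$.

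*Suppose all lags are zero.* Consider schedules with constant rates in each period and with contents at grid times that are multiples of $h^2$. The contents at the two ends of a period determine its releases. Since the river is fixed, finding the best such schedule is a shortest path problem of polynomial size.

The period releases and grid contents of an arbitrary schedule form a flow in a time-expanded network. By integrality of network flows, they can be rounded to multiples of $h^2$, each changing by less than $h^2$.

There are only $O(h^{-1/2})$ periods whose total release $\rho$ exceeds $h^{1/2}$, and together they cost $O(h^{1/2})$. In any other period the contents vary by $O(h^{1/2})$. There the new output is everywhere at least the mean of the old output minus $O(\rho h^{-1/2}+h)$. Jensen's inequality and summation bound the total increase of cost by $O(h^{1/2})$. Q.E.D.

For part (b) we simulate programs acting on an ordered list of Boolean tokens, initially empty. There are five instructions.

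- CHOOSE inserts two adjacent tokens, exactly one of them true; the choice is free.
- COPY replaces a token by two copies.
- OR replaces two adjacent tokens by their disjunction.
- TEST deletes a token, and fails unless it is true.
- DROP deletes a token.

**Lemma 3:** *It is NP-hard to decide whether the choices in such a program can be made so that no test fails.*

**Proof:** De Berg and Khosravi [2] prove that 3-SAT is NP-complete when the formula is given with the following drawing. The variables are segments on a horizontal line. Each clause has only positive or only negative literals, and is drawn above or below the line accordingly. Clauses are joined to their variables by vertical legs, without crossings.

Sweep the drawing from left to right. Keep one token for each clause already begun and not yet finished, in two stacks whose tops face each other in the middle of the list. For each variable, CHOOSE its two literals there.

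For each leg, in order, COPY the appropriate literal. If the leg is the first of its clause, the copy becomes the new top of the stack. Otherwise the absence of crossings implies that its clause is on top, and we apply OR. After the last leg of a clause, TEST its token. Finally DROP the two literals. Q.E.D.

To *refresh* a token $x$, choose a pair $(b,b')$ to its right, test $x\vee b$, and retain $b'$ in place of $x$. Then $b'$ can be true only if $x$ is, and it can be made equal to $x$. Since COPY, OR and TEST are monotone, refreshing all tokens simultaneously after each instruction does not change the answer. We assume this is done.

**Proof of Theorem 3(b):**

*Step 1. The dams used.* We select a dam, called $0$, according to three cases.

*Case 1.* Some dam with variable head has a positive lag on its route. Let $0$ be that dam.

*Case 2.* Case 1 fails, but some positive lag lies above a dam with variable head. Let $0$ be the dam from which the last positive lag on that route starts.

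*Case 3.* Neither holds. Let $0$ have a positive lag, with none further down its route. Since (C) fails, there are $k\in V$ and $i$ with $\sigma(i)=k$. The route of $i$ has no lags, and neither $i$ nor $k$ is on the route of $0$.

In Cases 2 and 3, dam $0$ has constant head.

The *active* dams are those on the route of $0$ and, in Case 3, those on the route of $i$. All dams start empty, and only active dams receive inflow. Let $\tau_j$ be the total lag from $0$ to $j$, and let $\tau>0$ be its largest value. Put $\tau_j=\tau$ on the route of $i$. In the *local time* $t-\tau_j$ of dam $j$, all lags between active dams disappear.

Let $a$ and $\mu$ be the sums of $\lambda_j(\Theta_j)$ over the dams below $0$ with $\tau_j=0$ and $\tau_j=\tau$ respectively. Write $\Theta=\Theta_0$ and

$$G(w)=\Lambda_0(w)+aw,\quad\bar G=G(\Theta),\quad e(y)=\bar G-G(\Theta-y),\quad f(z)=e^{-1}(\mu z).$$

The function $f$ is strictly convex in Case 1. In the other cases $e$ and $f$ are linear.

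*Step 2. Cells.* Let there be $M$ columns, and let $1/h$ be a fixed integer multiple of $M$ such that $2Mh$ is less than every positive lag. The *cell* in row $n\ge1$ and column $c$ is

$$I(n,c)=n\tau+[(2c-1)h,\,2ch].$$

The *windows* are the cells and the auxiliary intervals $I(n,c)-\tau_j$ with $0<\tau_j<\tau$. Each is preceded by a gap of length $h$, and distinct windows and gaps do not overlap. The horizon extends beyond all of them in every local time.

Inflows occur only in gaps, read in local time. Before each window, every active dam $j\ne0$ receives a *flood* of volume $\Theta_j$. Each row is divided into *blocks* of consecutive cells. Dam $0$ receives a flood of volume $\Theta$ before each block and before each auxiliary window.

Let $r(n,c)$ be the release of dam $0$ in a cell, and let $\Delta(n,c)$ be the decrease of $G(W_0)$ across it. In any window, an active dam receives at most the release of dam $0$, if that lies above it, plus the capacities of the other active dams above it. In an auxiliary window dam $0$ releases at most $\Theta$. Lemma 1 therefore gives, for $n\ge2$,

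$$\int_{I(n,c)}Q\ \le\ K+\Delta(n,c)+\mu\,r(n-1,c)-\sum_{j\ne0}\Lambda_j(w_j').\tag{10}$$

Here $K$ depends only on the river, and $w_j'$ is the content of $j$ at the end of the cell.

Equality is attained by the following *routine*. In the gaps, each dam fills and passes on any excess. In the first half of a window, dam $0$ makes its release while the others remain full. In an auxiliary window this release is $\Theta$, at a constant rate. In the second half the other dams empty in turn, from upstream to downstream, at constant rates. The output in a cell is then

$$b(t)-\frac d{dt}G(W_0(t))+\mu\,r_0(t-\tau),$$

where $b$ is a fixed profile with integral $K$.

To give a cell the *charge* $\gamma$ means to set $g=b+2\gamma/h$ in its first half and $g=b$ in its second. Elsewhere $g=0$, except where stated in Step 4.

Call a schedule *$\eta$-good* if its energy falls short of the load by at most $\eta$ in every cell. By (10), in a charged cell such a schedule has

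$$\Delta(n,c)\ge\gamma-\mu\,r(n-1,c)-\eta.\tag{11}$$

Conversely, the routine meets the load with $\Delta=\gamma-\mu r(n-1,c)$, provided that dam $0$ has enough water and $\mu r_0(t-\tau)\le2\gamma/h$. Below, $o(1)$ tends to zero with $\eta$, uniformly over programs and $\eta$-good schedules.

*Step 3. Gates.* A *gate* is a block with designated input and output cells. The value of an output is the release of dam $0$ in that cell. An input lies in the same column as an output of the preceding row, and has the same value. Only input cells carry a load.

A SOURCE has no input and one output, whose value is at most $\Theta$ and is intended to be $\Theta$.

An ordinary gate with threshold $\theta$ has its output cells first, followed by $l\ge1$ input cells, each with charge $(\bar G+\theta)/l$. There is no inflow to dam $0$ within a block. Summing (11) therefore shows that the inputs $z$ and outputs $y$ satisfy

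$$e\Big(\sum y\Big)\le\mu\sum z-\theta+l\eta.\tag{12}$$

Conversely, if (12) holds with $\eta=0$, dam $0$ has enough water for the gate. We use the following gates, with small constants $D,s_*>0$ to be chosen.

| gate | inputs | outputs | $\theta$ |
|---|---|---|---|
| RELAY | 1 | 1 | $0$ |
| COPY | 1 | 2 | $0$ |
| OR | 2 | 1 | $0$ |
| TEST | 1 | 0 | $\mu s_*$ |
| DIVIDE | 1, from a SOURCE | 2 | $\mu\Theta-e(D)$ |
| DRAIN | 1, from a SOURCE | 0 | $\mu\Theta$ |

The outputs of DIVIDE satisfy $z_1+z_2\le D+o(1)$. For DRAIN, (10) shows that the preceding SOURCE has released $\Theta-o(1)$. Thus at the end of that SOURCE cell, in local time, *every active dam contains only $o(1)$*.

Any layered network of gates without crossings can be laid out in cells. Build the order of the columns one row at a time. Insert new columns for the outputs of an ordinary gate immediately before its first input. Insert a new column for a SOURCE immediately after the preceding gate of its row, or at the far left. The gates of a row then occupy disjoint intervals, and a block begins at the first column of each gate. Columns inserted later carry no load in earlier rows, so (12) is unaffected.

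*Step 4. A convex relay.* We construct a network of at most two rows with one input $z$ and one output $y$. It has a strictly increasing, strictly convex function $F$ near $0$, with $F(0)=0$, such that:

- every $\eta$-good schedule with $z\le D+o(1)$ has $y\le F(z)+o(1)$;
- for small $D$, both $(z,y)=(0,0)$ and $(D,F(D))$ can be realized without shortfall, with $z$ and $y$ released at constant rates in the first halves of their cells.

*In Case 1* use a RELAY, with $F=f$.

*In Case 2* the first row is a SOURCE followed by a RELAY. The second row is a DRAIN followed by a modified RELAY. Omit the floods of the dams below $0$, in local time, between the SOURCE cell and the output cell of the first RELAY. Give the input cell of the second RELAY the constant load $\bar G/h$.

All active dams contain $o(1)$ after the SOURCE cell, and dam $0$ then receives just $\Theta$. Let $x$ be its total release from then until the end of the output cell. The argument for (12) gives $x\le f(z)+o(1)$. By Lemma 1, the lower dams generate at most $H(x)+o(1)$ in the modified input cell, where

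$$H(x)=\sum_{j\text{ below }0}\Lambda_j(x).$$

Hence $e(y)\le H(x)+o(1)$, and we take $F=e^{-1}\circ H\circ f$. This is strictly convex near $0$, because one of the lower dams has variable head.

For equality, let each lower dam in turn collect the whole volume $x=f(z)$ and then empty. Their output is $O(D/h)$, which is less than the load when $D$ is small. Dam $0$ supplies the remainder.

*In Case 3* the first row is SOURCE, RELAY, SOURCE. Call their output columns $c_0,c_1,c_2$. The second row has three blocks: a DRAIN in column $c_0$; an input cell in column $c_1$; and an output cell followed by an input cell in column $c_2$.

Alter the floods of $i$ and $k$ as follows, in the local time of the first row. Between $c_0$ and $c_1$ they receive only the volumes $S$ and $\Theta_k-S$ respectively. Between $c_1$ and $c_2$, dam $i$ receives nothing.

Let $z'\le f(z)+o(1)$ be the output of the RELAY, and let $u$ be the content of $i$ at the end of $c_1$. Define $A,B$ by (9), with $a'$ the sum of $\lambda_j(\Theta_j)$ over the dams below $k$.

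Both $i$ and $k$ contained $o(1)$ after $c_0$. Thus, up to $o(1)$, in $c_1$ dam $i$ generates at most $\Lambda_i(S)-\Lambda_i(u)$, and dam $k$ has at most $\Theta_k-u$ at its disposal. In $c_2$ dam $i$ has at most $u$. By Lemma 1, the energies of all dams other than $0$ in the two input cells are at most

$$K_1-A(u)+\mu z'+o(1)\qquad\text{and}\qquad K_2+B(u)+o(1),$$

for constants $K_1,K_2$. These bounds are attained, without the error terms, by the routine with one change. Dam $i$ releases $S-u$ in the first half of $c_1$, where $k$ collects it, and releases $u$ in the first half of $c_2$.

In each of the two input cells, take as load the output of these dams for $z'=u=0$, plus $\bar G/h$. Then $A(u)\le\mu z'+o(1)$ and $e(y)\le B(u)+o(1)$. We take

$$F(z)=e^{-1}\big(B(A^{-1}(\mu f(z)))\big),$$

which is strictly convex by Lemma 2. For $z=D$, choose $z'=f(D)$ and $A(u)=\mu z'$. This changes the output of the other dams by $O(D/h)$ at each instant, so for small $D$ dam $0$ can supply the remainder of the load.

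In Cases 2 and 3, dam $0$ may release water in the second half of a modified input cell. That water arrives in a cell without load and is simply passed on.

*Step 5. The instruction CHOOSE.* Feed a SOURCE to a DIVIDE. Pass its outputs $z_1,z_2$ through two convex relays, obtaining $y_1,y_2$, and place another SOURCE to their right.

Put $\kappa=\mu F(D)$. In the next row, take one block whose three inputs are $y_1$, $y_2$ and this SOURCE, with charges

$$\kappa,\qquad\kappa,\qquad\mu\Theta+\bar G-\kappa.$$

Its *first two input cells also serve as its outputs*.

Let $\Delta_1,\Delta_2,\Delta_3$ be the decreases of $G(W_0)$ in the three cells. Their sum is at most $\bar G$, so (11) gives

$$\Delta_1+\Delta_2\le\kappa+\eta,\qquad\Delta_l\ge\kappa-\mu y_l-\eta\quad(l=1,2).$$

It follows that $F(z_1)+F(z_2)\ge F(D)-o(1)$, while $z_1+z_2\le D+o(1)$. Strict convexity and compactness imply $\min(z_1,z_2)=o(1)$. If, say, $z_1=o(1)$, then $\Delta_1\ge\kappa-o(1)$, so $\Delta_2=o(1)$. Thus **one of the two outputs is $o(1)$**.

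Conversely, $(z_1,z_2)=(D,0)$ gives the outputs $(0,s_0)$ without shortfall, where $s_0=e^{-1}(\kappa)>0$. Likewise $(0,D)$ gives $(s_0,0)$. The output rates are at most $2\kappa/(h\lambda_0(0))$.

Fix $D>0$ so small that the requirements of Step 4 hold, $D\le\Theta$, $\kappa\le\bar G$, $\mu D\le\bar G$, and $\mu\kappa/\lambda_0(0)\le\bar G/2$. In Cases 2 and 3 we also require $\mu f(D)\le\bar G$.

*Step 6. Conclusion.* Translate the refreshed program into gates, using RELAYs for waiting tokens and leaving dropped outputs unused. The numbers of rows and columns are polynomial in the length of the program. Because of the refreshing, a token passes through at most $L$ gates after leaving a CHOOSE, where $L$ depends only on the river. Put $\varphi(z)=\min\{z,f(z)/2\}$, and let $s_*>0$ be the $L$-th iterate of $\varphi$ at $s_0$.

Suppose the program can succeed. Make the corresponding choices in Step 5. Let each RELAY, COPY and OR representing a token release, at a constant rate on each output, $\varphi$ of its largest input. False tokens then have value $0$, and true tokens have values in $[s_*,s_0]$. Every instance of (12) holds with $\eta=0$, and the choice of $D$ ensures the rate condition following (11). Hence $Q\ge g$.

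Conversely, take an $\eta$-good schedule. At each CHOOSE declare the smaller output false and the other true, and run the program with these choices. By Step 5, (12) and the bound $L$, every false token has value $o(1)$. Every tested token has value at least $s_*-\eta/\mu$. For a sufficiently small fixed $\eta$, therefore, no test fails.

The load in each cell is a rescaled copy of one of finitely many piecewise Lipschitz profiles, independent of the program. Replace each profile by a nonnegative rational step function below it, losing energy at most $\eta/2$. This gives an instance of polynomial size.

If the program can succeed, the load can still be met. If it cannot, every schedule falls short by more than $\eta/2$ in some cell, and so costs at least $\Psi'(0)\eta/2$. The energy demanded in a cell is bounded by a constant, so $Q\ge(1-c)g$ is also impossible for a small fixed $c$. Lemma 3 completes the proof. Q.E.D.

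## 3. Example of a Confluent System with Variable Heads

Consider the system of [3], in which tributary dams $1,\dots,n$, with $n\ge1$, discharge into a main dam. Under the assumptions of Theorems 1–3 there are three possibilities.

1. The main dam has constant head, and every tributary with variable head has zero lag. Then Problem II is exact and efficiency prices exist. The other tributaries may have arbitrary lags. If the $\lambda_k$ are affine, the only nonlinear constraints are the convex quadratic inequalities $\Lambda_k(W_k)\le E_k$.
2. The main dam has variable head and all lags are zero. Then there is a duality gap for some data, but each fixed system has a polynomial approximation scheme.
3. In every other case the problem is NP-hard with a constant gap, even for $n=1$.

For a numerical illustration take $n=1$, $\Theta_1=\Omega_1=1$, $\lambda_1(W)=\frac12+W$ and $\alpha_1=1$. Let the main dam be initially empty, with constant factor $2$. There are no inflows, $T=\frac32$ and $\Psi(s)=s$. The load is $0$, $1$ and $2$ on the three successive intervals of length $\frac12$.

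If the tributary releases $x$ in the first interval, the useful hydroelectric energy is at most

$$\min(2x,1)+\Lambda_1(1-x)\le\tfrac{11}8.$$

This is attained at $x=\frac12$, so the optimal cost is $\frac18$. However, on $[\frac12,\frac32]$ the load is the mean of two attainable outputs, obtained by releasing everything in the first interval or everything in the second. The dual value is therefore $0$. If the lag is removed, or $\lambda_1$ is replaced by its mean value $1$, the whole load can be met.

The absence of binding turbine limits is essential in Theorem 1. In the same two-dam system take $\alpha_1=0$, and limit the turbine flow at the tributary to $\phi$. Use an interval $I_1=[0,\delta]$ followed by an interval $I_2$ of length $1/\phi$. The energies $(X_1,X_2)=(2,0)$ and $(0,3)$ are attainable. If $x$ is the release in $I_1$, then

$$X_1\le2x+\tfrac32\phi\delta,\qquad X_1+X_2\le2+\Lambda_1(1-x)+\tfrac32\phi\delta.$$

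Since $\Lambda_1(\frac12)=\frac38$, the mean $(1,\frac32)$ is unattainable for small $\delta$. We do not classify rivers with binding flow limits.

## REFERENCES

[1] N. V. Arvanitidis and J. Rosing, Composite representation of a multireservoir hydroelectric power system, *IEEE Trans. Power Apparatus and Systems* 89 (1970), 319–326.

[2] M. de Berg and A. Khosravi, Optimal binary space partitions for segments in the plane, *Internat. J. Comput. Geom. Appl.* 22 (2012), 187–205.

[3] W. H. Farr and M. A. Hanson, Continuous time programming with nonlinear time delayed constraints, FSU Statistics Report M248, Florida State University, 1972.

[4] S. Feltenmark and P. O. Lindberg, Network methods for head-dependent hydro power scheduling, in *Network Optimization*, Springer, 1997.

[5] B. Flamm, A. Eichler, J. Warrington and J. Lygeros, Two-stage dual dynamic programming with application to nonlinear hydro scheduling, arXiv:1902.08699.

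[6] A. Horsley and A. J. Wrobel, Profit-maximizing operation and valuation of hydroelectric plant: a new solution to the Koopmans problem, *J. Econom. Dynam. Control* 31 (2007), 938–970.

[7] T. C. Koopmans, Water storage policy in a simplified hydroelectric system, *Proc. First International Conference on Operational Research*, 1957.

[8] B. F. Lamond, S. L. Monroe and M. J. Sobel, A reservoir hydroelectric system: exactly and approximately optimal policies, *European J. Oper. Res.* 81 (1995), 535–542.

[9] M. Paredes and L. S. A. Martins, Inexactness of the hydro-thermal coordination semidefinite relaxation, arXiv:1711.03823.

[10] S. Regev and E. J. R. Brody, Fast and accurate hydro unit commitment, arXiv:2610.40918.

[11] R. T. Rockafellar, Extension of Fenchel's duality theorem for convex functions, *Duke Math. J.* 33 (1966), 81–89.

## ABSTRACT

The water storage problem of Koopmans, Farr and Hanson is studied on arbitrary rivers, with time lags and concave head curves, and without turbine or spillway limits. The production set is convex, and there is no duality gap, for all data if and only if every dam with variable head is a headwater with no lag on its route. An explicit convex relaxation is then exact. For a fixed river with rational capacities and lags, the problem is NP-hard with a constant gap if this condition fails and some lag is positive. In all other cases, for rational polynomial head and cost curves and step data given in unary, its value can be approximated to within $\varepsilon$ in time polynomial in the size of the data and $1/\varepsilon$.
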